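\documentclass{amsart}
\usepackage{times,amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand\reals{{\mathbb R}}
\newcommand\ff{{\mathbb F}}
\newcommand\cC{{\mathcal C}}
\newcommand\cB{{\mathcal B}}
\newcommand\cQ{{\mathcal Q}}
\newcommand\one{{\mathbf 1}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\renewcommand\epsilon{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[Two-distance sets with given inner products]
{The growth rate of spherical two-distance sets with given inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $g_{a,b}(n)$ be the largest number of unit vectors in $\reals^n$ with
pairwise inner products $a$ or $b$, where $b<0\le a$. This number can exceed
$2n+1$ only if $k=(1-b)/(a-b)$ is an integer. For every such $k$ we find
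$\lim g_{a,b}(n)/n$ once $p=\lfloor -a/b\rfloor+1$ exceeds a fixed power of $k$.
The limit comes from binary constant weight codes, lies between $p/(k-1)$ and
$p/(k-1)+1$, and has the value conjectured by Jiang, Tidor, Yao, Zhang, and Zhao.
A polynomial condition on $p$ is necessary: for $k^{1/2}\ll p\ll k^2$ we construct
sets that exceed the conjectured size by an unbounded factor, which can be of
order $\sqrt p$.
\end{abstract}
\maketitle

\section{Introduction}
The subject of this paper is the size of a spherical two-distance set as a
function of its two inner products. For $-1\le b<a<1$, let $g_{a,b}(n)$ be the
maximum size of a set $\cC$ of unit vectors in $\reals^n$ such that
$x\cdot y\in\{a,b\}$ for all distinct $x,y\in\cC$.

Let us first recall what is known. The maximum of $g_{a,b}(n)$ over $a$ and $b$
is at most $n(n+3)/2$ \cite{del77}. By the work of Musin \cite{mus09}, Barg and Yu
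\cite{bar13}, and Glazyrin and Yu \cite{gla18}, it equals $n(n+1)/2$ whenever
$n\ge7$ and $n+3$ is not an odd square. These results rely on the numbers
  $$
  k=\frac{1-b}{a-b},\qquad \lambda=k-1,
  $$
which are integers if $g_{a,b}(n)>2n+1$ (Larman, Rogers, and Seidel \cite{lar77},
Neumaier \cite{neu81}). Barg and Yu fix the integer $k$ and bound $g_{a,b}(n)$ as a
function of $a$ by semidefinite programming, in dimensions $n\le96$. We are
interested in the true behavior of this function in high dimensions.

For fixed $a,b$ and integer $k$, the growth of $g_{a,b}(n)$ is quadratic if
$b\ge0$ \cite{lar77}, and $g_{a,b}(n)$ is bounded if $a<0$. From now on we assume
that $b<0\le a$ and put
  $$
  p=\lfloor -a/b\rfloor+1 .
  $$
In this case the growth is linear, as shown by Bukh \cite{buk16} and Balla et al.\
\cite{bal18}. Jiang, Tidor, Yao, Zhang, and Zhao found the growth rate for
equiangular lines \cite{jia21} and asked for $\lim g_{a,b}(n)/n$ in general
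\cite[Problem 1.1]{jia23}. For integer $k$ and $p\ge2$ their upper bound
\cite[Theorem 1.13]{jia23} is
  \begin{equation}\label{eq:old}
  g_{a,b}(n)\le \frac{pk}{2\lambda}\,n+O_{a,b}(1).
  \end{equation}

They also proposed a formula for the limit. Call a symmetric $N\times N$ matrix
$T$ with zero diagonal {\em $p$-colorable} if its index set can be split into $p$
classes, possibly empty, so that $T_{vw}\in\{0,-1\}$ inside the classes and
$T_{vw}\in\{0,1\}$ between them. Let
  $$
  \kappa(\lambda,p)=\sup\Big\{\frac N{\rank(\lambda I+T)}:\;
  T\text{ is $p$-colorable},\ \lambda I+T\succeq0\Big\}.
  $$
(This is $k_p(\lambda)/(k_p(\lambda)-1)$ in the notation of \cite{jia23}, where
$-T$ is the adjacency matrix of a signed graph.) Conjecture 1.11 of \cite{jia23}
states that
  \begin{equation}\label{eq:conj}
  \lim_{n\to\infty}g_{a,b}(n)/n=\kappa(\lambda,p).
  \end{equation}
It is proved there for $p\le2$, for $\lambda=1$, and for certain irrational
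$\lambda$. Jiang and Polyanskii \cite{jia21b} proved it for
$\lambda<2.0198\ldots$; see \cite{jia25} for the limits of their method. None of
these results covers an integer $k\ge4$ with $p\ge3$.

Here we settle the problem for every integer $k$ and all but polynomially many
values of $p$. The answer is given by set systems. A {\em $(\lambda,p)$-system} is
a finite family of $\lambda$-element sets, colored with $p$ colors, in which any
two members share at most one point and members of the same color are disjoint.
Let $\rho(\lambda,p)$ be the supremum, over all such systems, of the number of
members divided by the rank of the incidence matrix.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds whenever $k\ge2$
is an integer and $p\ge k^c$. We have
  \begin{equation}\label{eq:limit}
  \lim_{n\to\infty}\frac{g_{a,b}(n)}n=\rho(\lambda,p)=\kappa(\lambda,p),\qquad
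  \frac p\lambda\le\rho(\lambda,p)<\frac p\lambda+1 .
  \end{equation}
Moreover, for every $n$ and every $0<\delta<1$,
  \begin{equation}\label{eq:uniform}
  \frac p\lambda\,n-3p^2\le g_{a,b}(n)\le
  \Big(1+\frac{p+1}{\lambda(1-\delta)^2}\Big)(n+1)+\frac{k^4(p+1)^2}{2\delta^4}.
  \end{equation}
\end{theorem}

This improves \eqref{eq:old} by a factor of about $k/2$. The estimates
\eqref{eq:uniform} also allow the inner products to vary with the dimension. For
a fixed integer $k$ they give
  $$
  g_{a,b}(n)\sim\frac{n}{k(k-1)|b|}\qquad\text{as } b\to0^-,\ |b|n\to\infty,
  $$
which covers all growth rates strictly between linear and quadratic.

For smaller $p$ the situation is different, and \eqref{eq:conj} does not even
give the right order of magnitude.

\begin{theorem}\label{thm:lower}
If $k\ge2$ is an integer and $p\le\lambda^2$, then
  \begin{equation}\label{eq:lower}
  \liminf_{n\to\infty}\frac{g_{a,b}(n)}n\ge
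  \frac p{70\sqrt\lambda+11\sqrt p\,\log_2(4\lambda^2/p)} .
  \end{equation}
The ratio of this bound to $\kappa(\lambda,p)$ tends to infinity when
$p/\sqrt\lambda\to\infty$ and $\lambda^2/p\to\infty$. If $\lambda=4^j$, $j\ge2$,
and $p=4\lambda$, then
  $$
  \liminf_{n\to\infty}\frac{g_{a,b}(n)}n\ge\frac25\sqrt p,\qquad
  \text{while}\quad\kappa(\lambda,p)<5 .
  $$
\end{theorem}

In particular, the exponent $c$ in Theorem \ref{thm:main} cannot be less than $2$.

The upper bounds rest on Hoffman's description of graphs with bounded smallest
eigenvalue in terms of their large cliques \cite{hof73}; see also Kim, Koolen, and
Yang \cite{kim16}. We turn this description into a rank inequality, and use a
theorem of Jin, Milojevi\'c, Tomon, and Zhang \cite{jin25} to make the constants
polynomial.

As for constructions, the sets behind \eqref{eq:conj} consist of many copies of
one finite configuration. Those of Theorem \ref{thm:lower} are built from copies
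of an orthogonal array that are joined along an expander. The way two arrays are
joined is taken from the constructions of strongly regular graphs by Wallis
\cite{wal71}, Fon-Der-Flaass \cite{fon02}, and Muzychuk \cite{muz07}. Coverings of
graphs were used earlier by Schildkraut \cite{sch23} to gain a sublinear number of
equiangular lines.

\section{Positive definite matrices and colored graphs}
Let $J$ be the all-ones matrix and put $\theta=-b/(a-b)$, so that
$p=\lfloor1/\theta\rfloor$. Join two points of $\cC$ if their inner product is
$a$, and let $A$ be the adjacency matrix of this graph. The Gram matrix of $\cC$
is $(a-b)(kI+A-\theta J)$. Thus $g_{a,b}(n)$ is the largest order of a graph with
  \begin{equation}\label{eq:gram}
  kI+A-\theta J\succeq0,\qquad\rank(kI+A-\theta J)\le n .
  \end{equation}

Given a partition into $p$ classes, let $J_i$ be the matrix with ones on the
$i$th diagonal block and zeros elsewhere. If $T$ is $p$-colorable, then
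$A=T+\sum_iJ_i-I$ is the adjacency matrix of a graph, and
  \begin{equation}\label{eq:split}
  kI+A-\theta J=(\lambda I+T)+\Big(\sum_iJ_i-\theta J\Big).
  \end{equation}
The last term has rank at most $p$, and it is positive semidefinite because
$\theta\le1/p$. Taking direct sums of copies of $T$, one obtains the lower bound
of \cite[Proposition 2.2]{jia23}:
  \begin{equation}\label{eq:kappa}
  \liminf_{n\to\infty}g_{a,b}(n)/n\ge\kappa(\lambda,p).
  \end{equation}

The next lemma combines Hoffman's argument for the chromatic number with the
usual trace bound on the rank.

\begin{lemma}\label{lem:finite}
Let $\lambda\ge1$ and $p\ge2$ be integers. Then
$\rho(\lambda,p)\le\kappa(\lambda,p)\le1+(p-1)/\lambda$. If $p\ge\lambda$, then
$\rho(\lambda,p)\ge p/\lambda$ and $g_{a,b}(n)\ge pn/\lambda-3p^2$.
\end{lemma}

\begin{proof}
If $U$ is the incidence matrix of a $(\lambda,p)$-system, with columns indexed by
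the members, then $U^tU-\lambda I$ is $p$-colorable. Hence $\rho\le\kappa$.

Let $T$ be $p$-colorable of order $N$, with $e_0$ entries $-1$ and $e_1$ entries
$1$, and let $\lambda I+T\succeq0$. The matrix with entries $1$ inside the classes
and $-1/(p-1)$ between them is positive semidefinite, and so is its entrywise
product with $\lambda I+T$. Summing the entries of this product gives
$\lambda N-e_0-e_1/(p-1)\ge0$. Thus $e_0+e_1\le(p-1)\lambda N$, and
  $$
  \rank(\lambda I+T)\ge
  \frac{(\operatorname{tr}(\lambda I+T))^2}{\operatorname{tr}\big((\lambda I+T)^2\big)}
  =\frac{\lambda^2N^2}{\lambda^2N+e_0+e_1}\ge\frac{\lambda N}{\lambda+p-1}.
  $$

Now let $p\ge\lambda$ and take a prime $r$ with $p\le r\le2p$. The sets
$\{(i,x+iy):1\le i\le\lambda\}\subset\ff_r^2$, where $x\in\ff_r$ and $1\le y\le p$,
colored by $y$, form a $(\lambda,p)$-system with $pr$ members on $\lambda r$
points. So $\rho\ge p/\lambda$. For $n\ge p$, apply \eqref{eq:split} to
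$\lfloor(n-p)/(\lambda r)\rfloor$ disjoint copies of this system. This gives
$g_{a,b}(n)\ge p(n-p)/\lambda-pr\ge pn/\lambda-3p^2$. For $n<p$ this bound is trivial.
\end{proof}

We use two results from spectral graph theory. Jin et al.\ \cite{jin25} proved
that a graph with average degree $d$ and smallest eigenvalue at least $-d^\gamma$
has a clique of size $d^{1-O(\gamma)}$. A weak form is enough for us.

\begin{theorem}\label{thm:clique}{\rm (Jin et al.\ \cite{jin25})}
There are absolute constants $\gamma>0$ and $d_0$ such that every graph with
average degree $d\ge d_0$ and smallest eigenvalue at least $-d^\gamma$ contains a
clique of size at least $\sqrt d$.
\end{theorem}

Hall, Puder, and Sawin \cite{hal18}, extending the work of Marcus, Spielman, and
Srivastava \cite{mar15}, proved that a connected loopless graph has for every $m$
an $m$-fold covering whose new eigenvalues do not exceed the spectral radius of
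the universal cover. For the complete bipartite graph $K_{t,L}$ this says the
following.

\begin{theorem}\label{thm:ram}{\rm (Hall et al.\ \cite{hal18})}
For all $t,L\ge2$ and $m\ge1$ there is a $tm\times Lm$ matrix $F$ of zeros and
ones, with row sums $L$ and column sums $t$, such that
$\|Ff\|\le(\sqrt{t-1}+\sqrt{L-1})\|f\|$ for every vector $f$ with zero sum.
\end{theorem}

\section{The bounds}
By \eqref{eq:gram}, the graph of a two-distance set satisfies $kI+A\succeq0$. We
first show that such a graph consists of the intersection graph of a set system
and of vertices that contribute to the rank at a fixed rate.

\begin{theorem}\label{thm:structure}
There is an absolute constant $c_0$ with the following property. Let $k\ge2$ be an
integer, and let $A$ be the adjacency matrix of a graph on $V$ with
$M=kI+A\succeq0$. Then there is a partition $V=V_0\cup V_1$ such that the
principal submatrix of $M$ on $V_0$ equals $U_0^tU_0$ for a matrix $U_0$ of zeros
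and ones, and
  \begin{equation}\label{eq:rank}
  \rank M\ge\rank U_0+k^{-c_0}|V_1| .
  \end{equation}
\end{theorem}

\begin{proof}
Let $M$ be the Gram matrix of vectors $u_v$, $v\in V$. Put $h=24k^5$ and
$\epsilon=1/(12k^3)$, so that $\epsilon h=2k^2$. For a clique $C$, let $z_C$ be the
average of the $u_v$, $v\in C$. Then $\|z_C\|^2=1+(k-1)/|C|$.

{\em Step 1: large cliques.} Suppose that a clique is split into nonempty parts
$C_1,C_2$. Then $\|z_{C_1}-z_{C_2}\|^2=(k-1)(|C_1|^{-1}+|C_2|^{-1})$. By the
Cauchy--Schwarz inequality, for every vector $y$,
  \begin{equation}\label{eq:cs}
  \ip y{z_{C_1}-z_{C_2}}^2\,\min(|C_1|,|C_2|)\le2(k-1)\|y\|^2 .
  \end{equation}
Let $C$ be a clique of size $h$ and let $v\notin C$. Split $C$ into the neighbors
and the nonneighbors of $v$. By \eqref{eq:cs} with $y=u_v$, one of the parts has
at most $\epsilon h$ elements. Hence the set
$Q(C)=\{v:\ip{u_v}{z_C}\ge1/2\}$, which contains $C$, satisfies
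  \begin{equation}\label{eq:uz}
  |\ip{u_v}{z_C}-\one_{Q(C)}(v)|\le\epsilon\qquad\text{for all }v\in V .
  \end{equation}
(For $v\in C$ the inner product is $1+(k-1)/h$.)

Let $C'$ be another clique of size $h$, and split it into $C'\cap Q(C)$ and
$C'\setminus Q(C)$. By \eqref{eq:cs} with $y=z_C$, one of the parts has at most
$2(k-1)(1+\epsilon)/(1-2\epsilon)^2\le\epsilon h$ elements. Therefore
$\ip{z_C}{z_{C'}}$ is within $2\epsilon$ of $0$ or of $1$. In the second case
$\|z_C-z_{C'}\|^2\le6\epsilon$, so
$|\ip{u_v}{z_C-z_{C'}}|\le\sqrt{6k\epsilon}<1-2\epsilon$ for all $v$, and
\eqref{eq:uz} gives $Q(C)=Q(C')$.

Let $\cQ$ be the family of distinct sets $Q(C)$. For each $Q\in\cQ$ fix a clique
$C$ of size $h$ with $Q=Q(C)$, and write $z_Q=z_C$. We have shown that
  \begin{equation}\label{eq:zz}
  1\le\|z_Q\|^2\le1+\epsilon,\qquad|\ip{z_Q}{z_{Q'}}|\le2\epsilon\quad(Q\ne Q').
  \end{equation}
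Let $U$ be the $\cQ\times V$ incidence matrix, and consider the integer matrix
$R=M-U^tU$.

{\em Step 2: the diagonal of $R$.} If $v$ belonged to $k+1$ members
$Q_0,\dots,Q_k$ of $\cQ$, then \eqref{eq:uz} and \eqref{eq:zz} would give
  $$
  \Big\|u_v-\sum_iz_{Q_i}\Big\|^2\le-1+2\epsilon(k+1)(k+2)<0 .
  $$
So each vertex lies in at most $k$ members, that is, $R_{vv}\ge0$. The vectors
$u_v'=u_v-\sum_{Q\ni v}z_Q$ then satisfy
  $$
  |\ip{u_v'}{u_w'}-R_{vw}|\le2k\epsilon+2k^2\epsilon\le\frac1{4k}
  \qquad(v,w\in V).
  $$
If $R_{vv}=0$, it follows that
$|R_{vw}|\le\frac1{4k}+\big(\frac1{4k}(k+\frac1{4k})\big)^{1/2}<1$ for all $w$,
and so row $v$ of $R$ is zero. Let $V_0=\{v:R_{vv}=0\}$ and $V_1=V\setminus V_0$,
and let $U_0$ consist of the columns of $U$ indexed by $V_0$.

{\em Step 3: $R$ is sparse.} Let $Q\in\cQ$ and $\|y\|^2\le k$. We claim that
  \begin{equation}\label{eq:few}
  \sharp\{w\in Q:\ip{u_w-z_Q}y\ge1-3\epsilon\}\le2k^2 .
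  \end{equation}
Indeed, the vectors $u_w-z_Q$, $w\in Q$, have squared norms at most $k$ and
pairwise inner products at most $3\epsilon$. If $m$ of them are counted in
\eqref{eq:few}, then pairing their sum with $y$ gives
$(1-3\epsilon)^2m^2\le k(km+3\epsilon m^2)$. The claim follows because
$(1-3\epsilon)^2-3k\epsilon\ge1/2$.

Fix a vertex $v$. If $R_{vw}<0$, then $v$ and $w$ lie in some $Q\in\cQ$, and they
either are nonadjacent or lie in a second member $Q'$. In these two cases $w$ is
counted in \eqref{eq:few} for $y=-u_v$ and for $y=z_{Q'}$, respectively. Thus row
$v$ has at most $k^2\cdot2k^2$ negative entries.

Let $S=\{w\ne v:R_{vw}>0\}$. This set consists of the neighbors of $v$ that share
no member of $\cQ$ with $v$. It contains no clique $C$ of size $h$, since $Q(C)$
would contain both $C$ and $v$. The graph induced on $S$ has smallest eigenvalue
at least $-k$. By Theorem \ref{thm:clique}, its average degree $d$ is less than
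$\max(d_0,k^{1/\gamma},h^2)$. On the other hand,
  $$
  |S|^2=\Big\langle u_v,\sum_{w\in S}u_w\Big\rangle^2\le k|S|(k+d),
  $$
so $|S|\le k(k+d)$. Altogether, every row of $R$ has at most $k^{c_0}$ nonzero
entries, where $c_0$ is an absolute constant.

{\em Step 4: the rank.} By Step 3 we can greedily choose $W\subset V_1$ with
$|W|\ge k^{-c_0}|V_1|$ and $R_{vw}=0$ for distinct $v,w\in W$. On $V_0\cup W$, the
matrix $M$ is the sum of $U^tU$ and a diagonal matrix that is zero on $V_0$ and
positive on $W$. Both terms are positive semidefinite. So the kernel of this
submatrix consists of the vectors that vanish on $W$ and are annihilated by $U_0$,
and its rank is $\rank U_0+|W|$.
\end{proof}

Theorem \ref{thm:clique} serves only to make the constant in \eqref{eq:rank}
polynomial. Since $S$ has no independent set of size greater than $k^2$, Ramsey's
theorem already bounds $|S|$ in terms of $k$.

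\subsection{The upper bound}
It remains to use the term $\theta J$ in \eqref{eq:gram}. We show that it forces a
coloring of almost all of the set system.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c=c_0+2$. Let $\cC\subset\reals^n$ have inner products in $\{a,b\}$, and
apply Theorem \ref{thm:structure} to its graph. By \eqref{eq:gram} we have
$\rank M\le n+1$ and $U_0^tU_0\succeq\theta J$. The columns of $U_0$ describe
$k$-element sets, which we call blocks. Two blocks share at most one point.

The inequality $\|U_0f\|^2\ge\theta(\sum_vf_v)^2$ shows that
$U_0f\mapsto\sum_vf_v$ is a well-defined linear functional of norm at most
$\theta^{-1/2}$. Hence there are real weights $\omega(x)$ on the points such that
every block has total weight $1$ and
  $$
  \sum_x\omega(x)^2\le1/\theta<p+1 .
  $$
Fix $0<\delta<1$ and call $x$ {\em heavy} if $|\omega(x)|\ge\delta/k$. Every block
contains a heavy point, and there are fewer than $k^2(p+1)/\delta^2$ such points.
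So at most
  $$
  E=k^4(p+1)^2/(2\delta^4)
  $$
blocks contain two heavy points. In each of the other blocks the unique heavy
point has weight at least $1-\delta$. The number of points of such weight is at
most $p_\delta=\lfloor\theta^{-1}(1-\delta)^{-2}\rfloor$.

Color each of these blocks by its heavy point, and delete that point. The result
is a $(\lambda,p_\delta)$-system whose incidence matrix is a submatrix of $U_0$.
Writing $\rho_\delta=\rho(\lambda,p_\delta)$, we obtain
$|V_0|\le\rho_\delta\rank U_0+E$. By Lemma \ref{lem:finite},
$\rho_\delta\ge p/\lambda\ge2k^{c_0}$. Together with \eqref{eq:rank} this gives
  \begin{equation}\label{eq:final}
  |\cC|\le\rho_\delta\big(n+1-k^{-c_0}|V_1|\big)+E+|V_1|
  \le\rho_\delta(n+1)+E-|V_1| .
  \end{equation}
Now \eqref{eq:uniform} follows from Lemma \ref{lem:finite}. For small $\delta$ we
have $p_\delta=p$, and so
  $$
  \limsup_{n\to\infty}\frac{g_{a,b}(n)}n\le\rho(\lambda,p)\le\kappa(\lambda,p)
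  \le\liminf_{n\to\infty}\frac{g_{a,b}(n)}n
  $$
by \eqref{eq:kappa}. With Lemma \ref{lem:finite} this proves \eqref{eq:limit}.
\end{proof}

\subsection{The lower bound}
The last term of \eqref{eq:split} has eigenvalues that grow with the order of the
matrix. We may therefore allow $\lambda I+T$ to be negative on vectors that are
constant on the classes. These are the vectors on which the proof of Lemma
\ref{lem:finite} depends.

\subsubsection{Feasible parameters}
For a partition into $p$ classes of equal size, let $\Pi$ be the orthogonal
projection onto the vectors that are constant on each class and have zero sum.
Call a triple $(\lambda,p,\beta)$ {\em feasible} if there is a positive integer
$K$ with the following property. For every multiple $N$ of $K$ there are a
partition of $\{1,\dots,N\}$ into $p$ equal classes and a symmetric $N\times N$
matrix $T$ of nonnegative integers such that
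\begin{enumerate}
\item[(i)] $T_{vw}=0$ whenever $v$ and $w$ are in the same class;
\item[(ii)] all row sums of $T$ are at most $K$, and at most $K$ entries exceed $1$;
\item[(iii)] $\lambda I+T+K\Pi\succeq0$;
\item[(iv)] $\rank(\lambda I+T)\le\beta N$.
\end{enumerate}
Note that $K$ can be replaced by any of its multiples.

\begin{lemma}\label{lem:feasible}
{\rm (a)} If $(\lambda,p',\beta)$ is feasible and $p'\le p$, then
$g_{a,b}(n)\ge n/\beta-O(1)$ as $n\to\infty$.

{\rm (b)} If $(\lambda_1,p,\beta_1)$ and $(\lambda_2,p,\beta_2)$ are feasible,
then so is $(\lambda_1+\lambda_2,p,\beta_1+\beta_2)$.

{\rm (c)} The triples $(\lambda,p,1)$ and $(\lambda,p,\lambda/p)$ are feasible for
every integer $\lambda\ge1$.
\end{lemma}

\begin{proof}
(a) We have $\sum_iJ_i-\theta J=(N/p')\Pi+(1/p'-\theta)J$ and $\theta\le1/p'$. So
for $N\ge p'K$ the right-hand side of \eqref{eq:split} is positive semidefinite,
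of rank at most $\beta N+p'$. After deleting at most $K$ indices, the matrix
$A=T+\sum_iJ_i-I$ becomes the adjacency matrix of a graph. Now use
\eqref{eq:gram} with the largest multiple $N$ of $K$ such that $\beta N+p'\le n$.

(b) Take $T_1$ and $T_2$ with the same $K$ and the same partition. Permute the
indices of $T_2$ uniformly and independently inside each class, which does not
change $\Pi$. A given entry of $T_2$ is then nonzero with probability at most
$pK/N$, and $T_1$ has at most $KN$ nonzero entries. So for some permutation the two
supports have at most $pK^2$ common positions. The matrix $T_1+T_2$ satisfies
(i)--(iv) with the constant $2K+pK^2$.

(c) For the first triple take $T=0$. A disjoint union of cliques of size $p$
shows that $(1,p,1/p)$ is feasible, and the second triple is obtained from (b).
\end{proof}

\subsubsection{The construction}
The following proposition is the main step toward Theorem \ref{thm:lower}.

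\begin{proposition}\label{prop:main}
Let $s,t,L$ be powers of $2$ with $2\le s\le L$ and $4\le t\le L$. Then the triple
  $$
  (\lambda,p,\beta)=\Big(tL,\;4sL,\;\frac1s+\frac1{4L}\Big)
  $$
is feasible.
\end{proposition}

\begin{proof}
Put $q=4L$, and note that $q$ divides $\lambda$.

{\em An orthogonal array.} Let $\pi:\ff_\lambda\to\ff_q$ be a surjective
$\ff_2$-linear map. On $X=\ff_\lambda\times\ff_q$ define
  $$
  \phi_\sigma(x,y)=y+\pi(\sigma x)\quad(\sigma\in\ff_\lambda),\qquad
  \phi_\infty(x,y)=\pi(x).
  $$
Any two of these $\lambda+1$ maps together give a surjective homomorphism
$X\to\ff_q^2$. Therefore the spaces $\{f\circ\phi_\sigma:\sum_y f(y)=0\}$,
$\sigma\in\ff_\lambda\cup\{\infty\}$, are orthogonal to each other and to the
constants in $\reals^X$. Let $P_\sigma$ be the orthogonal projections onto these
spaces, $P_\ast=J/(q\lambda)$ the projection onto the constants, and $P'$ the
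projection onto the orthogonal complement of all of them. Then
  $$
  \rank P'=q\lambda-1-(\lambda+1)(q-1)=\lambda-q .
  $$
The fibers of $\phi_\sigma$ have size $\lambda$. Hence the $0/1$ matrix of the
relation $\phi_\sigma(\xi)=\phi_\sigma(\xi')$ is
  \begin{equation}\label{eq:E}
  E_\sigma=\lambda(P_\sigma+P_\ast).
  \end{equation}

{\em Cells and links.} For $m\ge1$ take $F$ from Theorem \ref{thm:ram}, and let
$F_1,\dots,F_s$ be obtained from $F$ by independent uniform permutations of the
rows. Index the columns of $F_i$ by a set $\cB_i$, whose elements are called
{\em cells of type $i$}, and let $\cB$ be the disjoint union of the $\cB_i$. Let
$H$ be the $\cB\times\cB$ matrix with blocks $F_i^tF_j$ for $i\ne j$ and with zero
diagonal blocks. An entry of $F_i^tF_j$ is the size of the intersection of two
independent random $t$-subsets of a $tm$-set. It exceeds $1$ with probability
$O(m^{-2})$, and there are $O(m^2)$ entries. We can therefore fix the permutations
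so that the number of entries of $H$ exceeding $1$ is bounded independently of $m$.

The space of vectors that are constant on every $\cB_i$ is invariant under $H$.
On it, $H$ has the eigenvalue $(s-1)\lambda$ on the constants and $-\lambda$ on
the vectors with zero sum. Let $\Pi_0$ be the projection onto the latter. If
$f=(f_1,\dots,f_s)$ has zero sum on every $\cB_i$, then
  $$
  f^tHf=\Big\|\sum_iF_if_i\Big\|^2-\sum_i\|F_if_i\|^2\ge-4L\|f\|^2 .
  $$
Consequently
  \begin{equation}\label{eq:H}
  qI+H+\lambda\Pi_0\succeq0 .
  \end{equation}

Each row of $(F_1\,|\cdots|\,F_s)$ is supported on $L$ cells of each type.
Identify these cells with the pairs $(i,x)$, $1\le i\le s$, $x\in\ff_L$, and choose
distinct $e_1,\dots,e_s\in\ff_L$. The $L^2$ sets $\{(i,x+ye_i):1\le i\le s\}$,
$x,y\in\ff_L$, are the {\em links} of this row. They cover each of its cells $L$
times, and each pair of its cells of different types once. Taking the links of all
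rows, with multiplicity, we see that two distinct cells $B,B'$ lie in $H_{BB'}$
common links and that every cell lies in $tL=\lambda$ links. For each cell $B$ fix
a bijection $\ell\mapsto\sigma(B,\ell)$ from the links through $B$ to
$\ff_\lambda$.

{\em The matrix $T$.} The index set is $\cB\times X$, of size
$N=|\cB|q\lambda=sLq\lambda m$. The class of $(B,\xi)$ is the pair formed by the
type of $B$ and by $\phi_\infty(\xi)$. This gives $sq=p$ classes of equal size.
For a link $\ell$, define $\psi_\ell:\ell\times X\to\ff_q$ by
$\psi_\ell(B,\xi)=\phi_{\sigma(B,\ell)}(\xi)$. Let the diagonal block of $T$ on
each $\{B\}\times X$ be $J-E_\infty$. For $v=(B,\xi)$ and $w=(B',\xi')$ with
$B\ne B'$, put
  $$
  T_{vw}=\sharp\{\ell: B,B'\in\ell,\ \psi_\ell(v)=\psi_\ell(w)\}\le H_{BB'} .
  $$
Then (i) holds. So does (ii), by the choice of the permutations and because every
row sum is $(q-1)\lambda+(s-1)\lambda^2$.

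For a link $\ell$, let $S_\ell$ be the matrix whose $(v,w)$ entry, for
$v,w\in\ell\times X$, is $1-1/q$ if $\psi_\ell(v)=\psi_\ell(w)$ and $-1/q$
otherwise, and whose other entries are zero. It is positive semidefinite of rank
$q-1$. We claim that
  \begin{equation}\label{eq:identity}
  \lambda I+T=\sum_\ell S_\ell+\lambda\,I\otimes P'+\lambda\,(qI+H)\otimes P_\ast .
  \end{equation}
In the block of two distinct cells $B,B'$, the entries of the three terms on the
right are $T_{vw}-H_{BB'}/q$, $0$, and $H_{BB'}/q$. In a diagonal block, both
sides are equal by \eqref{eq:E} to
$\lambda\sum_{\sigma\in\ff_\lambda}P_\sigma+\lambda P'+q\lambda P_\ast$. This
proves \eqref{eq:identity}.

Since $\Pi_0\otimes P_\ast\preceq\Pi$, relations \eqref{eq:H} and
\eqref{eq:identity} give $\lambda I+T+\lambda^2\Pi\succeq0$, which is (iii).
Finally, there are $|\cB|\lambda/s$ links, so
  \[
  \rank(\lambda I+T)\le\frac{|\cB|\lambda}s(q-1)+|\cB|(\lambda-q)+|\cB|
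  \le\Big(\frac1s+\frac1q\Big)N .\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $p'$ be the largest power of $2$ not exceeding $p$, and let $\mu$ be any power
of $2$. Let $L$ be the least power of $2$ with
$L\ge\max(\sqrt\mu,\sqrt{p'}/2)$. We claim that $(\mu,p',5L/p')$ is feasible. If
$p'\le4L$ or $\mu\le4L$, this follows from Lemma \ref{lem:feasible}(c). Otherwise
Proposition \ref{prop:main} applies with $s=p'/(4L)$ and $t=\mu/L$, and
$1/s+1/(4L)\le5L/p'$. Since $L\le2\sqrt\mu+\sqrt{p'}$, the claim and Lemma
\ref{lem:feasible}(c) show that $(\mu,p',\beta_\mu)$ is feasible for
  $$
  \beta_\mu=\frac1{p'}\min\big(\mu,\;10\sqrt\mu+5\sqrt{p'}\big).
  $$

Write $\lambda$ as a sum of distinct powers $\mu$ of $2$, and put
$\Lambda=\log_2(4\lambda^2/p)\ge2$. The terms $\mu\le\sqrt{p'}$ add up to at most
$2\sqrt{p'}$. The number of the other terms is at most
$1+\log_2(\lambda/\sqrt{p'})\le(\Lambda+1)/2$, and
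$\sum\sqrt\mu\le3.5\sqrt\lambda$. Hence
  $$
  \sum_\mu\beta_\mu\le\frac{35\sqrt\lambda+\sqrt{p'}\,(4.5+2.5\Lambda)}{p'}
  \le\frac{70\sqrt\lambda+11\sqrt p\,\Lambda}p=:\beta,
  $$
and \eqref{eq:lower} follows from parts (b) and (a) of Lemma \ref{lem:feasible}.

By Lemma \ref{lem:finite}, for $p\ge2$ we have
  $$
  \beta\,\kappa(\lambda,p)\le\beta\Big(1+\frac p\lambda\Big)
  =\frac{70\sqrt\lambda}p+\frac{70}{\sqrt\lambda}+\frac{11\Lambda}{\sqrt p}
  +\frac{11\Lambda\sqrt p}\lambda .
  $$
All four terms tend to $0$ when $p/\sqrt\lambda\to\infty$ and
$\lambda^2/p\to\infty$. For the last assertion take $s=t=L=2^j$ in Proposition
\ref{prop:main}, and use Lemmas \ref{lem:feasible}(a) and \ref{lem:finite}.
\end{proof}

\subsection{Results}
The proof of Theorem \ref{thm:main} also describes the nearly optimal sets. Let
$p\ge k^c$ and $|\cC|\ge(\rho(\lambda,p)-\eta)n$. Then \eqref{eq:final} gives
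$|V_1|\le\eta n+O_{a,b}(1)$. After removing this many points, $\cC$ is similar to
a binary code of constant weight $k$ with Hamming distances $2k-2$ and $2k$.

Some instances of Proposition \ref{prop:main} are listed in Table \ref{tab}. Each
row applies to all inner products with the given $k$ and $p$, for instance to
$a=(p-1)/(kp-1)$, $b=-1/(kp-1)$.

\begin{table}[ht]
\caption{Bounds on $g_{a,b}(n)/n$ as $n\to\infty$.}\label{tab}
\begin{tabular}{|r|r|c|c|c|c|}
\hline
$k$&$p$&$(s,t,L)$&$\kappa(\lambda,p)$ at most&New lower bound&Upper bound \eqref{eq:old}\\
\hline
65&128&$(4,8,8)$&2.99&3.55&65\\
65&256&$(8,8,8)$&4.99&6.4&130\\
257&256&$(4,16,16)$&2&3.76&128.5\\
257&1024&$(16,16,16)$&5&12.8&514\\
1025&4096&$(32,32,32)$&5&25.6&2050\\
4097&16384&$(64,64,64)$&5&51.2&8194\\
\hline
\end{tabular}
\end{table}

Two questions are left open. We have not optimized the exponent $c$, and we do not
know whether \eqref{eq:limit} holds as soon as $p/k^2$ is large. We also have no
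upper bound that matches \eqref{eq:lower}, so the order of the growth rate for
$p\le k^2$ is not determined.

\end{document}
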